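# Recovery from Power Outage by a Single Greedy Procedure

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit two problems that Guha, Moss, Naor and Schieber introduced to model the repair of a damaged power network by a limited workforce: the budgeted problem and the minimum weighted latency problem. For general undirected networks they obtained an $O(\log^2 n)$ approximation for the first, using twice the budget, and an $O(\log n\log\log n)$ approximation for the second. Here $n$ is the number of disconnected customers.

We give a short, self-contained proof of both results, with both factors reduced to $O(\log n)$. More generally, for $0<\varepsilon\le1$, spending $1+\varepsilon$ times the budget gives a factor of $O(\varepsilon^{-1}\log n)$ for the budgeted problem. The proof rests on one greedy procedure in which customers pay for their own connection. It uses no linear programming.

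## 1 Introduction

After a large outage a utility has more faults than it can repair at once, and it must decide which come first. The value of a repair depends on the other repairs, since a customer regains power only when an entire path to a generator works. Guha, Moss, Naor and Schieber [GMNS99] cast this decision as a network design problem with costs on the vertices. Their main result is a pair of approximation guarantees for general networks. The purpose of this paper is to prove these guarantees by an elementary argument.

### 1.1 The model and problems

The network is an undirected graph whose vertices are a generator $s$, relays and customers. Some relays have failed, and each of these has a repair cost. Each customer has a weight that measures its importance. The workforce can carry out repairs of total cost $B$ in a day.

The *budgeted problem* asks for one day of repairs that reconnects as much weight as possible. The *minimum weighted latency problem* asks for a schedule that reconnects everybody and minimizes the weighted sum of the waiting times.

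### 1.2 Results

Let $H_n=1+\frac12+\dots+\frac1n$. All our algorithms are deterministic and run in polynomial time.

**The budgeted problem:** For $0<\varepsilon\le 1$, we spend at most $(1+\varepsilon)B$ and reconnect at least an $\varepsilon/(20H_n)$ fraction of the optimal weight for budget $B$ (Theorem 2). The case $\varepsilon=1$ implies the $O(\log^2 n)$ result of [GMNS99]. That proof solves a flow relaxation, partitions the vertices by flow value, reanalyzes the algorithm of Klein and Ravi [KR95] against a fractional optimum, and trims the resulting tree by a case analysis.

Moss and Rabani [MR07] derived a factor of $O(\log n)$ with budget $2B$ from a Lagrangian multiplier preserving (LMP) algorithm for the prize-collecting Steiner tree problem. Könemann, Sadeghian and Sanità [KSS13] found an error in that algorithm. They replaced it by a considerably more involved one, which grows a dual solution in each phase and builds trees recursively inside nested moats. Bateni, Hajiaghayi and Liaghat [BHL13] gave a simple prize-collecting algorithm without the LMP guarantee. By trimming the solution of [MR07] they also obtained a factor of $O(\varepsilon^{-2}\log n)$ with budget $(1+\varepsilon)B$.

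**The minimum weighted latency problem:** We obtain a factor of $80H_n$ without ever exceeding the daily budget (Theorem 5). This implies Theorems 3 and 5 of [GMNS99]. The schedule concatenates trees that leave out geometrically decreasing weight, in the manner of Blum et al. [BCC+94].

**The common tool:** Our contribution is the proof rather than the logarithmic order of the factors. Its core is Lemma 1, which replaces both the linear programming of [GMNS99] and the algorithm of [KSS13]. The lemma is proved by one invariant and one counting argument.

Several ingredients are borrowed. Spiders, and the decomposition of a tree into spiders, are due to [KR95]. Components that pay at unit rate until their prize runs out come from Goemans and Williamson [GW95]. The harmonic bound on payments follows Chvátal's analysis of greedy set cover [Ch79]. For edge costs, cost shares are charged one scale at a time in [QW11, Um15], and prices with properties like (P1) and (P3) below appear in [BN26, Lemma 4]. Cutting a tour into short pieces is classical [FHK78]. What we add is the combination of the payment rule with spider merges, under which no moats have to be maintained and nothing has to be pruned.

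Section 2 fixes the notation, Section 3 contains the algorithms and proofs, and Section 4 closes with some remarks.

## 2 Problem statement

Let $G=(V,E)$ be the network and $F$ the set of failed relays. Let $C$ be the set of customers disconnected from $s$ in $G-F$, and let $n=|C|\ge1$. The cost $c(v)$ is zero outside $F$, and the weight $w(v)$ is zero outside $C$. In particular, $s$ and the customers cost nothing. (A vertex with both a cost and a weight is modeled by moving its weight to a new pendant customer.) Costs and weights are nonnegative rationals. For a function $f$ on $V$ and a set or subgraph $X$, we write $f(X)$ for the sum of $f$ over the vertices of $X$.

We delete all relays of cost more than $B$. Both problems are then trivial if $B=0$, so we assume $B>0$. A *rooted tree* is a subtree of $G$ that contains $s$. Throughout, $\alpha=2H_n\ge2$.

**The budgeted problem:** Find a rooted tree $T$ with $c(T)\le B$ that maximizes $w(T)$. We denote the optimal weight by $P$.

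**The minimum weighted latency problem:** Choose disjoint subsets of $F$, each of cost at most $B$, to be repaired on days $1,2,\dots$, so that every customer is eventually connected to $s$. We assume that this is possible. A customer $v$ that is first connected on day $t$ contributes $t\,w(v)$, and the sum of the contributions is to be minimized. Equivalently, each day is charged the weight that is disconnected when the day begins. We denote the optimum by $L^*$.

Both algorithms use the following lemma, which is proved in Section 3.2. Think of $\lambda w(v)$ as the money that customer $v$ owns, and of $p(v)$ as the part that it spends.

**Lemma 1** *Given a rational $\lambda>0$, we can compute in polynomial time a rooted tree $T$ and payments $0\le p(v)\le\lambda w(v)$, for $v\in V$, such that*

- **(P1)** $c(T)\le p(T)$;
- **(P2)** $p(v)=\lambda w(v)$ *for every $v\notin T$;*
- **(P3)** $p(S)\le\alpha\,c(S)$ *for every rooted tree $S$.*

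## 3 General networks

### 3.1 The budgeted problem

Delete every vertex that cannot be reached from $s$ by a path of cost at most $B$, endpoints included. This destroys no feasible tree, and hence no cheapest path to a surviving vertex. Let $W$ be the surviving weight, which we may assume is positive. Each surviving customer can be connected on its own, so $W/n\le P\le W$.

We run the two steps below for each $Q=W/2^i$, $0\le i\le\lceil\log_2 n\rceil$, and return the heaviest result. One of these values satisfies $P/2\le Q\le P$.

**Finding a good ratio tree**

Apply Lemma 1 with $\lambda=2\alpha B/Q$ to obtain $T$. Let $S$ be an optimal tree. By (P2) and (P3),
$$\lambda\,w(S\setminus T)=p(S\setminus T)\le p(S)\le\alpha B,$$
so $w(S\setminus T)\le Q/2$. Also $c(T)\le\lambda w(T)$ by (P1). Hence, whenever $Q\le P$,
$$w(T)\ge \frac Q2\qquad\text{and}\qquad c(T)\le 2\alpha B\,\frac{w(T)}{Q}.\tag{1}$$

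**Cutting the tree down to the budget**

Give each edge of $T$ a length equal to the cost of its endpoint farther from $s$. A depth-first walk around $T$ then has length $2c(T)$. Cut the walk into pieces by assigning a visit made after total length $x$ to piece $\lfloor x/(\varepsilon B)\rfloor$. There are at most $1+2c(T)/(\varepsilon B)$ nonempty pieces, and together they visit all of $T$.

Each piece is a walk of length at most $\varepsilon B$, and the vertices it visits form a subtree of $T$. Take the heaviest of these subtrees. Join its top vertex to $s$ by a cheapest path in $G$, and output a spanning tree of the union.

**Theorem 2** *For $0<\varepsilon\le1$, the algorithm returns a rooted tree of cost at most $(1+\varepsilon)B$ and weight at least $\varepsilon P/(20H_n)$.*

**Proof:** A piece traverses the parent edge of every vertex that it visits, except possibly its top vertex. These vertices therefore cost at most $\varepsilon B$ in total. The added path contains the top vertex and costs at most $B$. This proves the cost bound for every $Q$.

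Now let $P/2\le Q\le P$. By (1), the number of pieces is at most
$$1+\frac{2c(T)}{\varepsilon B}\le\Big(2+\frac{4\alpha}{\varepsilon}\Big)\frac{w(T)}Q\le\frac{5\alpha}{\varepsilon}\cdot\frac{w(T)}{Q}.$$
So the heaviest piece has weight at least $\varepsilon Q/(5\alpha)\ge\varepsilon P/(20H_n)$. $\square$

### 3.2 The node weighted Steiner tree with payments

We now prove Lemma 1. The algorithm maintains a clock $r$, the payments $p$, and a partition of $C\cup\{s\}$ into *groups*. Each group $K$ has a connected vertex set $T_K\supseteq K$. The sets $T_K$ may overlap, and the costs $c$ are never changed. Initially $r=0$, $p=0$, the groups are singletons, and $T_K=K$.

The group containing $s$ is the *root group*. Any other group is *active* as long as some member $v$ has money left, that is, $p(v)<\lambda w(v)$.

A *spider with $k\ge2$ legs* consists of a center $v\in V$ and $k$ paths from $v$ to members of $k$ different groups, each of which is active or the root group. A path may consist of $v$ alone. The *price* of the spider is $c(v)$ plus the sum of the costs of the paths, each taken without $v$. The price is at least the cost of the union of the paths, with equality if they meet only at $v$.

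While an active group exists, do the following.

1. **Merge.** If some spider with $k$ legs has price at most $(k-1)r$, unite its $k$ groups. The connected set of the new group is the union of their sets and the spider.
2. **Pay.** Otherwise, advance the clock until a merge becomes possible or a customer runs out of money. Meanwhile, in every active group, one member with money left pays at unit rate.

The output $T$ is a spanning tree of the connected set of the root group.

Call a merge, or a customer running out of money, an *event*. There are at most $2n$ events. For the current groups, a merge first becomes possible when $r$ reaches the minimum of $\text{price}/(k-1)$ over all spiders. To find this minimum, try every $v$ and $k$ and take cheapest paths from $v$ to the $k$ nearest eligible groups. All event times and payments at events are at most $\lambda w(V)$ and are multiples of $1/(n!\,D)$, where $D$ is a common denominator of the numbers $c(v)$ and $\lambda w(v)$. The running time is therefore polynomial.

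The merge rule is chosen so that every active group holds savings of at least $r$. When $k$ groups become one, $k-1$ of these reserves are released, and they pay for the spider.

**Lemma 3** *At all times, $p(K)\ge c(T_K)+r$ for every active group $K$, and $p(K)\ge c(T_K)$ for the root group.*

**Proof:** Initially all terms are zero. While the clock advances, $p(K)$ and $r$ grow at the same rate for each active $K$. A merge of $k$ groups adds cost at most $(k-1)r$. If all $k$ groups are active, their payments exceed their costs by at least $kr$, so an excess of at least $r$ remains. If one of them is the root group, the excess is at least $(k-1)r$, so it remains nonnegative. $\square$

The next lemma says that a cheap tree cannot meet many active groups for long.

**Lemma 4** *Let $S$ be a rooted tree, and suppose that no merge is possible at time $r$. If $N$ active groups have a member in $S$, then $Nr\le 2c(S)$.*

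**Proof:** Mark $s$, and mark one member in $S$ of each of the $N$ groups. As long as a mark other than $s$ remains, choose a deepest vertex $v$ whose subtree contains $k\ge2$ marks, and delete this subtree. Such a vertex exists because $s$ is marked, and $s$ is deleted only when the whole remaining tree is.

By the choice of $v$, the subtree of each child of $v$ contains at most one mark. Hence the paths from $v$ to the $k$ marks meet only at $v$. They form a spider whose price is at most the cost of the deleted subtree. Since no merge is possible, this price exceeds $(k-1)r\ge kr/2$.

The deleted subtrees are disjoint and contain at least $N$ marks in total. Thus $c(S)\ge Nr/2$. $\square$

**Proof of Lemma 1:** Let $K$ be the final root group. Lemma 3 gives $c(T)\le p(K)\le p(T)$, which is (P1). At the end no group is active, so every customer outside $K$ has spent all its money. This gives (P2).

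For (P3), let $N(r)\le n$ be the number of active groups with a member in $S$ at time $r$, ignoring the finitely many event times. The vertices of $S$ pay at a total rate of at most $N(r)$. By Lemma 4, $N(r)\ge j$ is possible only for $r\le 2c(S)/j$. Writing $|\cdot|$ for total length, we get
$$p(S)\le\int N(r)\,dr=\sum_{j=1}^n\big|\{r:N(r)\ge j\}\big|\le\sum_{j=1}^n\frac{2c(S)}j=\alpha\,c(S).\qquad\square$$

### 3.3 The minimum weighted latency problem

Here we use Lemma 1 through a single inequality. For every rooted tree $S$,
$$c(T)+\lambda\,w(V\setminus T)\;\le\;p(V)\;\le\;\alpha\,c(S)+\lambda\,w(V\setminus S).\tag{2}$$
The left inequality follows from (P1) and (P2), and the right one from (P3) and $p\le\lambda w$.

The schedule is built in phases. Let $R_j$ be the weight that is disconnected when phase $j$ begins. While $R_j>0$, phase $j$ has two steps.

1. For each $t=1,\dots,|F|$, apply Lemma 1 with $\lambda=4\alpha tB/R_j$, using the original costs and weights. Among the resulting trees that satisfy $w(V\setminus T)\le R_j/2$, let $T_j$ be the cheapest.
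2. Repair the vertices of $T_j$ that are still failed, in any order. Start a new day whenever the next vertex does not fit in the current day's budget.

When $R_j=0$, repair the remaining failed vertices one per day. This connects any customers of weight zero and adds nothing to the objective.

**Theorem 5** *The algorithm runs in polynomial time and returns a feasible schedule of weighted latency at most $80H_nL^*$.*

**Proof:** Fix an optimal schedule with no idle days, and let $U(t)$ be the weight that it leaves disconnected after $t$ days. Then $U$ is nonincreasing, $U(0)=w(V)$, $U(|F|)=0$, and $L^*=\sum_{t\ge0}U(t)$.

Let $t_j$ be the least $t$ with $U(t)\le R_j/4$, so that $1\le t_j\le|F|$. The first $t_j$ days of the optimal schedule yield a rooted tree $S$ with $c(S)\le t_jB$ and $w(V\setminus S)\le R_j/4$. For the tree $T$ computed with $t=t_j$, inequality (2) gives
$$c(T)+\lambda\,w(V\setminus T)\le\alpha t_jB+\lambda R_j/4=2\alpha t_jB=\lambda R_j/2 .$$
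This tree qualifies in Step 1. Hence $T_j$ exists, $c(T_j)\le2\alpha t_jB$, and $R_{j+1}\le R_j/2$. In particular, every phase reconnects a new customer, so there are at most $n$ phases.

Any two consecutive days of a phase cost more than $B$ together. Phase $j$ therefore lasts at most $1+2c(T_j)/B\le5\alpha t_j$ days, and each of these days is charged at most $R_j$. Now $t_j$ is the number of integers $t\ge0$ with $R_j<4U(t)$. So the weighted latency is at most
$$5\alpha\sum_jR_jt_j=5\alpha\sum_{t\ge0}\ \sum_{j:\,R_j<4U(t)}R_j\le5\alpha\sum_{t\ge0}8U(t)=80H_nL^*,$$
where the inequality uses $R_{j+1}\le R_j/2$. $\square$

## 4 Remarks and open problems

Taking $\lambda=\alpha$ in (2) gives
$$c(T)+\alpha\,w(V\setminus T)\le\alpha\,\big(c(S)+w(V\setminus S)\big)$$
for every rooted tree $S$. Thus the procedure of Section 3.2 is itself an LMP $2H_n$-approximation for the rooted node weighted prize-collecting Steiner tree problem, with $w$ as the penalties. This recovers Theorem 1.1 of [KSS13].

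All our comparisons are with integral optima, which is what the approximation guarantees require. The analyses in [GMNS99] and [KSS13] also bound the cost against linear relaxations. We neither use nor reprove those bounds, and we do not treat the separate results of [GMNS99] on the budgeted problem in tree and bipartite networks.

Our argument leaves two questions unanswered. The first is whether a logarithmic factor is possible for the budgeted problem with budget exactly $B$. In Section 3.1 the path to the chosen piece may use up the entire budget. The second is whether the weighted latency can be approximated within $o(\log n)$.

## References

[BCC+94] A. Blum, P. Chalasani, D. Coppersmith, B. Pulleyblank, P. Raghavan and M. Sudan. The minimum latency problem. *STOC*, 1994.

[BHL13] M. Bateni, M. Hajiaghayi and V. Liaghat. Improved approximation algorithms for (budgeted) node-weighted Steiner problems. *ICALP*, 2013. arXiv:1304.7530.

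[BN26] A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.

[Ch79] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research* 4, 1979.

[FHK78] G. N. Frederickson, M. S. Hecht and C. E. Kim. Approximation algorithms for some routing problems. *SIAM Journal on Computing* 7, 1978.

[GMNS99] S. Guha, A. Moss, J. Naor and B. Schieber. Efficient recovery from power outage. *STOC*, 1999.

[GW95] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing* 24, 1995.

[KR95] P. Klein and R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. *Journal of Algorithms* 19, 1995.

[KSS13] J. Könemann, S. Sadeghian and L. Sanità. An LMP $O(\log n)$-approximation algorithm for node weighted prize collecting Steiner tree. *FOCS*, 2013. arXiv:1302.2127.

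[MR07] A. Moss and Y. Rabani. Approximation algorithms for constrained node weighted Steiner tree problems. *SIAM Journal on Computing* 37, 2007. Preliminary version in *STOC*, 2001.

[QW11] J. Qian and D. P. Williamson. An $O(\log n)$-competitive algorithm for online constrained forest problems. *ICALP*, 2011.

[Um15] S. Umboh. Online network design algorithms via hierarchical decompositions. *SODA*, 2015. arXiv:1410.4240.
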